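\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\Id}{\mathsf{Id}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\N}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\loc}{{\mathrm{loc}}}
\newcommand{\opt}{{\mathrm{opt}}}

\title{The cost of local parameter search for the elastic net\\ with nearly orthogonal designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fast way to tune the elastic net is to start from least squares and increase the regularization
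parameter until the reconstruction error, or an estimate of it, stops decreasing. De Vito, Kereta and
Naumova justified this for orthogonal designs and small bounded noise. We determine what is lost when
only $\N{A^\top A-\Id}\le\eps\le1/2$ is known, for $h$-sparse signals in $\bbR^d$ whose non-zero entries
are at least twice the least-squares error. Under Bernoulli noise, with probability $1-O(e^{-ch})$, the
first local minimum of the squared error exceeds the global one by a factor $O(1+\eps^2d/h)$. An explicit
square design attains this order when the ridge weight is moderate. For adversarial noise we find the
worst ratio of the global to the local minimum up to an additive $2\eps$. For Gaussian noise the factor
is bounded, with the same probability, if $\eps$ is below an absolute constant, but a bounded condition
number is not enough.
\end{abstract}

\tableofcontents

\section{Introduction}

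Suppose that a signal $x\in\bbR^d$ with $h$ non-zero entries is observed through
\begin{equation}\label{eq:model}
y=Ax+\sigma w,
\end{equation}
with a known matrix $A\in\bbR^{m\times d}$, a noise vector $w$ and a noise level $\sigma>0$. For a fixed
$\alpha\ge0$, the elastic net \cite{ZH} produces the family of estimates
\begin{equation}\label{eq:en}
z^\mu=\operatorname*{argmin}_{z\in\bbR^d}\ \tfrac12\N{Az-y}^2+\mu\big(\N{z}_1+\alpha\N{z}^2\big),
\qquad \mu\ge0,
\end{equation}
which is the Lasso when $\alpha=0$. One would like to use a parameter $\mu_\opt$ that minimizes the loss
$R(\mu)=\N{z^\mu-x}^2$.

De Vito, Kereta and Naumova \cite{DKN}, building on \cite{DFN}, approximate $\mu_\opt$ in two steps. They
first replace $x$ by a proxy $\widehat x$ learned from noisy samples. They then minimize
$\widehat R(\mu)=\N{z^\mu-\widehat x}^2$ by a line search, called OptEN, that starts at $\mu=0$ (which is
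$t=1$ in their variable $t=1/(1+2\mu)$). The second step avoids solving \eqref{eq:en} on a whole grid. It
rests on \cite[Lemma 3.1]{DKN}: if $A^\top A=\Id$ and the non-zero entries of $x$ exceed twice the
entries of the noise, then $R$ has a single valley. For other matrices the search is offered as a
heuristic.

We ask how far this justification extends. Let $\mu_\loc$ be the smallest local minimizer of $R$, which
is where exact descent from $\mu=0$ ends, and put
\[
R_\loc=R(\mu_\loc),\qquad R_\opt=R(\mu_\opt).
\]
We study $R_\loc/R_\opt$ for \emph{nearly orthogonal} designs, $\N{A^\top A-\Id}\le\eps$. One might
expect a ratio of $1+O(\eps)$. In fact, for every fixed $\eps>0$, descent can stop at a loss of the same
order in $d$ as that of unregularized least squares, and this happens under the Bernoulli noise used in
\cite{DKN}.

\paragraph{Existing results on the shape of the loss.}
Local search over regularization parameters is also used with Stein-type risk estimates \cite{SUGAR} and
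with validation errors \cite{FS}. Positive results on such objectives assert quasiconvexity. Mousavi,
Maleki and Baraniuk \cite{MMB} prove it for the limiting error of the Lasso with i.i.d.\ Gaussian
matrices. The closest work in spirit is that of Stephenson, Frangella, Udell and Broderick \cite{SFUB}.
They show that the leave-one-out loss of ridge regression can have several local minima and that, under
further assumptions, it is quasiconvex when the spectrum lies in an unspecified neighborhood of a flat
one. For unrestricted designs, the Lasso path can have exponentially many pieces \cite{MY}, and
minimizing its validation error is NP-hard \cite{Sh}. The statistical guarantees of \cite{CDMRV} concern
the global minimizer over a grid. We know of no earlier sharp bounds on the \emph{value} of a local
minimum of $R$ for a fixed non-orthogonal design.

\paragraph{Main results.}
Let $\eps\le1/2$ and $h\le d/2$. Our upper bounds assume that the least-squares error is at most half of
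the smallest non-zero $|x_i|$. This is stronger than the entrywise gap of \cite{DKN}. Our examples can be
taken to satisfy both conditions. We treat three kinds of noise.
\begin{enumerate}
\item \emph{Bounded, adversarial noise.} Put $\gamma=\eps^2(d-h)/h$. For $h\ge2$, the infimum of
$R_\opt/R_\loc$ over all instances lies between $1-\gamma-2\eps$ and $(1-\gamma)_+$
(Theorem~\ref{thm:worst}). For small $\eps$ there is thus a sharp transition at $\gamma=1$, beyond which
the cost of descent is unbounded.
\item \emph{Bernoulli noise.} For every design, $R_\loc\lesssim(1+\eps^2d/h)R_\opt$ with probability
$1-O(e^{-ch})$ (Theorem~\ref{thm:upper}). If $\alpha\N{x}_\infty\le1$, an explicit design attains this
order with probability $1-e^{-cd}$ (Theorem~\ref{thm:lower}). The example also applies to $\widehat R$
once the training set is large enough. Hence random signs give the same critical scale
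$\eps\asymp\sqrt{h/d}$ as an adversary.
\item \emph{Gaussian noise.} If $\eps$ is below an absolute constant, then $R_\loc\lesssim R_\opt$ with
probability $1-O(e^{-ch})$, however large $d$ is (Theorem~\ref{thm:gauss}). For a larger constant
$\eps_1<1$ the ratio can be at least of order $d/(h\log d)$ (Proposition~\ref{prop:gauss}).
\end{enumerate}
The difference between the last two cases comes from ties. Bernoulli noise brings many coordinates to
the threshold at once, and a tiny common component in the columns of $A$ makes those that cross it share
a sign. As $\mu$ grows, about $\eps^{-2}$ such coordinates shrink together and push up one large spurious
coefficient, so the loss rises. We replicate this block along the diagonal, a familiar device in lower
bounds for sparse regression; see for instance \cite{ZWJ}.

\subsection{Outline}
Section~\ref{sec:setting} states the assumptions and proves two deterministic inequalities.
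Section~\ref{sec:main} contains the bounds and the examples. Section~\ref{sec:search} explains what they
mean for line search and gives a search direction that avoids the bad minima. Section~\ref{sec:concl}
lists open questions, and the Appendix contains two Gaussian computations.

\subsection{Notation}
We write $\N{\cdot}$ for the Euclidean and spectral norms, $\N{u}_H^2=\ip{u}{Hu}$, and $u_S$ and $H_{SS}$
for restrictions to an index set $S$. The canonical basis is $(f_j)$, the all-ones vector is $\one$, and
$\one_S$ is the indicator vector of $S$. Soft-thresholding $\CS_b(u)=\sgn(u)(|u|-b)_+$ acts entrywise. It
is $1$-Lipschitz and satisfies $\CS_a\CS_b=\CS_{a+b}$. Unless stated otherwise, $c$, $C$ and the
constants hidden in $\lesssim$ are positive and absolute. We make no attempt to optimize them.

\section{Problem setting}\label{sec:setting}

Let $G=A^\top A$, let $T$ be the support of $x$, and let $x_{\min}=\min_{i\in T}|x_i|$. We assume that
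\begin{enumerate}[label=(\textsf{A}\arabic*)]
\item\label{A1} $\N{G-\Id}\le\eps\le1/2$;
\item\label{A2} $x$ is deterministic and $h=|T|$ satisfies $1\le h\le d/2$;
\item\label{A3} $\sigma\N{A^\dagger w}\le x_{\min}/2$, that is, $\sqrt{R(0)}\le x_{\min}/2$.
\end{enumerate}
All three are in force throughout this section. Put $\kappa=(1+\eps)/(1-\eps)\le3$. Dividing $x,y,z,\mu$
by $\sigma$ and multiplying $\alpha$ by $\sigma$ gives an equivalent problem, so in proofs we may take
$\sigma=1$.

\subsection{The elastic net path}

Write $e^\mu=z^\mu-x$ and $\xi=\sigma A^\top w=Ge^0$. The optimality condition for \eqref{eq:en} is
\begin{equation}\label{eq:kkt}
A^\top(y-Az^\mu)=\xi-Ge^\mu=\mu g^\mu,\qquad g^\mu=s^\mu+2\alpha z^\mu,\qquad
s^\mu\in\partial\N{\cdot}_1(z^\mu),
\end{equation}
where we choose $s^0=\sgn(z^0)$. By strong convexity, $z^\mu$ is continuous in $(\mu,\alpha,y)$. If
$z^\mu$ has sign vector $s$ and support $S$, then
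\begin{equation}\label{eq:piece}
z^\mu_S=(G_{SS}+2\alpha\mu\Id)^{-1}\big((A^\top y)_S-\mu s_S\big).
\end{equation}
The set of $\mu$ with a given sign vector is described by finitely many rational inequalities. So the
path has finitely many rational pieces, and it vanishes for large $\mu$. Consequently $\mu_\loc$ exists,
$R$ is strictly decreasing on $[0,\mu_\loc]$, and
\[
\mu_\loc\le\mu_\opt,\qquad R_\opt\le R_\loc\le R(0).
\]
Define $g^\star=\sgn(x_T)+2\alpha x_T$ and $\Lambda_\mu=1+\eps+2\alpha\mu$.

\begin{lemma}\label{lem:basic}
Let $R(\mu)\le R(0)$. Then $s^\mu_i=\sgn(z_i^\mu)=\sgn(x_i)$ and $|z^\mu_j|\le|z^\mu_i|$ for all $i\in T$
and $j\notin T$. Moreover,
\[
\N{g^\mu_T}\le\tfrac32\N{g^\star},\qquad 2\alpha\mu\le3,\qquad
\N{\xi_T-\mu g^\star}\le\Lambda_\mu\sqrt{R(\mu)}.
\]
\end{lemma}
\begin{proof}
By \ref{A3}, $\N{e^\mu}_\infty\le\N{e^\mu}\le x_{\min}/2$. This gives the entrywise claims and the bound
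on $g_T^\mu$. For $i\in T$ we have $|g_i^\mu|\ge\alpha x_{\min}$ and
$\mu|g^\mu_i|\le\N{G(e^0-e^\mu)}\le\frac32x_{\min}$, so $2\alpha\mu\le3$. Finally, \eqref{eq:kkt} gives
$\xi_T-\mu g^\star=((G+2\alpha\mu\Id)e^\mu)_T$.
\end{proof}

\subsection{Two inequalities for the quadratic loss}

The upper bounds all use the quantity
\[
\phi(\mu)=\ip{g^\mu}{e^\mu}.
\]
We show that $\phi$ is small at a local minimizer, and that it controls how much the loss can still
decrease.

\begin{lemma}\label{lem:stat}
Let $\mu$ be a local minimizer of $R$ with $R(\mu)\le R(0)$. Put
\[
E=\{j:|(A^\top(y-Az^\mu))_j|\ge\mu\},\qquad \Gamma^2=\sum_{j\in E}(1+2\alpha|z^\mu_j|)^2 .
\]
Then $\phi(\mu)\le\eps\Gamma\N{e^\mu}$, and if $\mu>0$ the same bound holds for $-\phi(\mu)$.
Furthermore, $\Gamma\le\sqrt{d/h}\,\N{g_T^\mu}$.
\end{lemma}
\begin{proof}
Let $s$ and $S$ be the sign vector and the support of the path immediately to the right of $\mu$. By
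Lemma~\ref{lem:basic} and continuity,
$\operatorname{supp}e^\mu\subset\operatorname{supp}z^\mu\subset S\subset E$. Put
$\bar g=s_S+2\alpha z_S^\mu$ and $H=G_{SS}+2\alpha\mu\Id$. Then $\phi(\mu)=\ip{\bar g}{e^\mu_S}$ and
$\N{\bar g}\le\Gamma$. Differentiating \eqref{eq:piece}, we find that the right derivative of $R$ at
$\mu$ is $-2\ip{H^{-1}\bar g}{e_S^\mu}$, and this is non-negative.

The spectrum of $H/(1+2\alpha\mu)$ lies in $[1-\eps,1+\eps]$. Hence $\N{\Id-aH^{-1}}\le\eps$ for
$a=(1+2\alpha\mu)(1-\eps^2)$, as in the proof of Kantorovich's inequality. Therefore
\[
\phi(\mu)\le\ip{\bar g-aH^{-1}\bar g}{e_S^\mu}\le\eps\Gamma\N{e^\mu}.
\]
If $\mu>0$, the same argument with the left derivative bounds $-\phi(\mu)$. By Lemma~\ref{lem:basic},
each term of $\Gamma^2$ with $j\notin T$ is at most $\N{g^\mu_T}^2/h$, which gives the last claim.
\end{proof}

For $\alpha=0$, the next lemma is closely related to the convexity of the squared distance to a dilated
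subdifferential \cite[Lemma C.1]{ALMT}.

\begin{lemma}\label{lem:two}
Let $\mu\ge0$, $\Lambda=\Lambda_{\mu_\opt}$ and $\theta=(\mu_\opt-\mu)/\Lambda$. Then
\begin{equation}\label{eq:two}
R_\opt\ge\kappa^{-1}R(\mu)-2\theta\phi(\mu).
\end{equation}
If $R(\mu)\le R(0)$, the term $\theta^2\N{g_T^\mu}^2$ may be added to the right-hand side.
\end{lemma}
\begin{proof}
Let $e,s,g$ refer to $\mu$ and $e',s'$ to $\mu_\opt$, and put $H=G+2\alpha\mu_\opt\Id$. Subtracting the
two optimality conditions gives
\begin{equation}\label{eq:diff}
H(e'-e)=-\Lambda\theta g-\mu_\opt(s'-s).
\end{equation}
By Lemma~\ref{lem:basic}, $s'$ is a subgradient of $\N{\cdot}_1$ at $x$. Monotonicity of the
subdifferential yields $\ip{s-s'}{e}\ge0$, and so $\ip{H(e'-e)}{e}\ge-\Lambda\theta\phi(\mu)$. Thus
\[
\N{e'}_H^2\ge\N{e}_H^2-2\Lambda\theta\phi(\mu)+\N{e'-e}_H^2 .
\]
The spectrum of $H$ lies in $[\Lambda/\kappa,\Lambda]$, so dividing by $\Lambda$ proves \eqref{eq:two}.
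If $R(\mu)\le R(0)$, then $s_T=s'_T$, and \eqref{eq:diff} gives
$\N{e'-e}_H^2\ge\N{H(e'-e)}^2/\Lambda\ge\Lambda\theta^2\N{g_T}^2$.
\end{proof}

\section{Error of local search}\label{sec:main}

\subsection{Bounded noise}

We first allow any noise vector compatible with \ref{A3}.

\begin{theorem}\label{thm:worst}
Let $\alpha\ge0$ and $\gamma=\eps^2(d-h)/h$.
\begin{enumerate}[label=(\roman*)]
\item Under \ref{A1}--\ref{A3}, every local minimizer $\mu$ with $R(\mu)\le R(0)$, and in particular
$\mu_\loc$, satisfies
\[
R_\opt\ge(1-\gamma-2\eps)R(\mu).
\]
\item Let $0<\eps\le1/2$, $2\le h\le d/2$ and $r>(1-\gamma)_+$. There is an instance satisfying
\ref{A1}--\ref{A3} in which $\mu=0$ is a strict local minimizer and $R_\opt<rR_\loc$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Put $a=|\theta|\N{g_T^\mu}$, and note that $\theta<0$ implies $\mu>0$. Lemmas~\ref{lem:stat}
and~\ref{lem:two} give
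\[
R_\opt\ge\kappa^{-1}R(\mu)-2a\eps\sqrt{dR(\mu)/h}+a^2\ge(\kappa^{-1}-\eps^2d/h)R(\mu).
\]
Now use $\eps^2d/h=\gamma+\eps^2$ and $\kappa^{-1}-\eps^2\ge1-2\eps$.

(ii) Choose $b>0$ with $1-r<b^2<\min\{\gamma,1\}$, and a unit vector $p$ supported in $T$ with
$\ip{p}{\one}=b\sqrt h$. Let $q=\one_{T^c}/\sqrt{d-h}$, and for $0<\eta\le1$ set
\[
G=\Id+\eps(pq^\top+qp^\top),\qquad A=G^{1/2},\qquad x=4\sigma\one_T,\qquad w=A(p+\eta q).
\]
Then $e^0=\sigma(p+\eta q)$, the assumptions hold, and all entries of $z^0$ are positive. By
\eqref{eq:piece}, $R'(0)=-2\ip{e^0}{G^{-1}(\one+2\alpha z^0)}$. Since $G^{-1}p=(p-\eps q)/(1-\eps^2)$,
\[
\lim_{\eta,\sigma\to0}\frac{R'(0)}{\sigma}=\frac{2(\eps\sqrt{d-h}-b\sqrt h)}{1-\eps^2}>0 .
\]
So $\mu=0$ is a strict local minimizer for small $\eta$ and $\sigma$.

After rescaling, the limit $\eta,\sigma\to0$ is the problem with $\sigma=1$ and $\eta=\alpha=0$. In that
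problem take $\mu=b/\sqrt h$ and $e=p-\mu\one_T$. Then $\N{e}^2=1-b^2$, the vector $x+e$ is positive on
$T$ and zero elsewhere, and
\[
\xi-Ge=\mu G\one_T=\mu(\one_T+\eps b\sqrt h\,q).
\]
As $\eps b\sqrt{h/(d-h)}\le1$, condition \eqref{eq:kkt} holds. Hence $R(\mu)/R(0)=1-b^2<r$. By
continuity, the strict inequality persists for small $\eta$ and $\sigma$.
\end{proof}

\subsection{Bernoulli noise}

In the last example the noise on $T$ is aligned with the signs of $x$, which lets $R_\opt$ nearly vanish.
Independent noise makes this unlikely.

\begin{theorem}\label{thm:upper}
Assume \ref{A1} and \ref{A2}, and let $\alpha\ge0$. Let $w$ have independent entries with mean zero,
variance one and sub-Gaussian norm at most $L$. Outside an event of probability $4e^{-ch}$, where $c>0$
depends only on $L$, condition \ref{A3} implies
\[
R_\loc\le\big(6+324\,\eps^2d/h\big)R_\opt .
\]
\end{theorem}
\begin{proof}
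For any fixed matrix $B$, the variable $\N{Bw}-\N{B}_F$ has sub-Gaussian norm at most $CL^2\N{B}$
\cite[Theorem 6.3.2]{V}. The columns of $A$ indexed by $T$ form a matrix of squared Frobenius norm at
least $h/2$. Together with Hoeffding's inequality, this shows that
\begin{equation}\label{eq:event}
\N{\xi_T}\ge\tfrac12\sigma\sqrt h\qquad\text{and}\qquad
\ip{\xi_T}{g^\star}\le\tfrac14\sigma\sqrt h\,\N{g^\star}
\end{equation}
hold with the stated probability. Put $M(\mu)=\N{\xi_T}+\mu\N{g^\star}$. On this event
$\ip{\xi_T}{g^\star}\le\frac12\N{\xi_T}\N{g^\star}$. Since $a^2-ab+b^2\ge(a+b)^2/4$, we get
\begin{equation}\label{eq:align}
\N{\xi_T-\mu g^\star}\ge\tfrac12M(\mu)\qquad\text{for all }\mu\ge0 .
\end{equation}
Lemma~\ref{lem:basic} then yields
\begin{equation}\label{eq:M}
M(\mu_\opt)\le2\Lambda\sqrt{R_\opt}\le9\sqrt{R_\opt}.
\end{equation}
For $\mu=\mu_\loc$ it follows that
$0\le\theta\N{g_T^\mu}\le\frac32\mu_\opt\N{g^\star}/\Lambda\le3\sqrt{R_\opt}$. By Lemmas~\ref{lem:stat}
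and~\ref{lem:two} and $\kappa\le3$,
\[
R_\loc\le3R_\opt+18\eps\sqrt{d/h}\sqrt{R_\opt R_\loc}
\le3R_\opt+162\,\frac{\eps^2d}{h}R_\opt+\frac12R_\loc .\qedhere
\]
\end{proof}

Our main example shows that this order is attained. To cover the true and the empirical loss together,
we measure the error against a general reference vector $\widetilde x$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,C_0>0$ with the following property. Let $0<\eps\le1/2$,
$\eps^2d\ge C_0h$ and $T=\{1,\dots,h\}$. There is a matrix $A\in\bbR^{d\times d}$ satisfying \ref{A1}
such that, for $w$ uniform on $\{-1,1\}^d$, the following holds with probability at least $1-e^{-d/90}$.
Whenever $x$ has support $T$, $\sigma\le x_{\min}/100$, $\alpha\N{x}_\infty\le1$ and
\begin{equation}\label{eq:proxy}
\N{(\widetilde x-x)_T}\le2\sigma\sqrt h,\qquad \N{\widetilde x_{T^c}}\le c_0\eps^2\sigma\sqrt d,
\end{equation}
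we have:
\begin{enumerate}[label=(\roman*)]
\item $\widetilde R(\mu)=\N{z^\mu-\widetilde x}^2$ satisfies $\widetilde R'\gtrsim\eps^2\sigma d$ on an
interval $I\subset(\sigma,1.01\sigma)$ of length $|I|\gtrsim\eps^2\sigma$;
\item $R(\mu)\gtrsim\eps^2\sigma^2d$ for all $\mu\le1.01\sigma$, whereas $R_\opt\le49\sigma^2h$.
\end{enumerate}
Hence the smallest local minimizer $\widetilde\mu_\loc$ of $\widetilde R$ satisfies
$R(\widetilde\mu_\loc)\gtrsim(\eps^2d/h)R_\opt$. In particular, $R_\loc\gtrsim(\eps^2d/h)R_\opt$.
\end{theorem}
\begin{proof}
We rescale to $\sigma=1$, so that $x_{\min}\ge100$ and $\alpha\le0.01$.

\emph{The design.} Let $n=\lceil900/\eps^2\rceil$ and $\eta=10/n$. Then $\eta\le1/360$ and
$\eta^2n\le\eps^2/9\le1/36$. Let $B$ be the square matrix of size $n+2$ with columns
\[
a_\pm=(f_1\pm f_2)/\sqrt2,\qquad a_j=f_j+\eta f_1\quad(3\le j\le n+2).
\]
It is within $\eta\sqrt n\le\eps/3$ of an orthogonal matrix, so $\N{B^\top B-\Id}\le\eps$. Take
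\[
A=\operatorname{diag}(\Id_h,B,\dots,B,\Id_\ell)
\]
with $J=\lfloor(d-h)/(n+2)\rfloor$ copies of $B$ and $\ell$ remaining coordinates. For large $C_0$ we
have $J\ge\eps^2d/4000$ and $Jn\ge d/5$. Problem \eqref{eq:en} splits over the blocks, and the last
$\ell$ coordinates of $z^\mu$ vanish for $\mu\ge1$.

\emph{The solution on one block.} The data on a copy of $B$ are pure noise $(w_1,\dots,w_{n+2})$. Let
$k$ be the number of $j\ge3$ with $w_j=w_1$. Negating $w$ negates the solution, and negating $w_2$
exchanges the coefficients of $a_+$ and $a_-$. So we may assume $w_1=w_2=1$.

We look for a solution with coefficient $p>0$ on $a_+$, coefficient $q>0$ on the $k$ columns $a_j$ with
$w_j=1$, and zero elsewhere. Let $\mu\in[1,1+\eta]$ and $\beta=1+2\alpha\mu\in[1,1.03]$. On the active
columns, \eqref{eq:kkt} reads
\begin{equation}\label{eq:pq}
\beta p+\frac{\eta k}{\sqrt2}\,q=\sqrt2-\mu,\qquad
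\frac{\eta}{\sqrt2}\,p+(\beta+\eta^2k)\,q=1+\eta-\mu .
\end{equation}
The determinant is $\Delta=\beta^2+\eta^2k(\beta-\frac12)\in[1,1.1]$, and
\[
q=Q(\mu)/\Delta,\qquad Q(\mu)=\beta(1+\eta-\mu)-\eta(1-\mu/\sqrt2).
\]
The function $Q$ does not depend on $k$. It satisfies $Q(1)\ge\eta/\sqrt2$, $Q(1+\eta)<0$ and
$-1.03\le Q'<0$, so it has a unique zero $\mu_*\in(1+\eta/2,1+\eta)$. Set $I=(\mu_*-\eta/200,\mu_*)$,
which is the same interval for all blocks. On $I$ we have
\[
0<q\le1.03\,\eta/200,\qquad kq\le0.052,\qquad 0.39\le p\le0.42 .
\]
The first entry of the residual is $r_1=1-p/\sqrt2-\eta kq\in(0,1)$. The residual has inner product
$-\eta kq/\sqrt2$ with $a_-$, and $-1+\eta r_1$ with each inactive $a_j$. Both are smaller than $1<\mu$
in modulus. Hence our candidate is the solution on $I$.

\emph{The slope on one block.} Differentiating \eqref{eq:pq} gives
\[
\Delta p'=\frac{\eta k}{\sqrt2}(1+2\alpha q)-(\beta+\eta^2k)(1+2\alpha p),\qquad
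\Delta q'=\frac{\eta}{\sqrt2}(1+2\alpha p)-\beta(1+2\alpha q).
\]
As $\eta k\le10$, we obtain $|p'|\le8$, $|q'|\le1.1$ and $p'\ge\eta k/(1.1\sqrt2)-1.1$. The block
therefore contributes
\[
pp'+kqq'\ge\frac{0.39}{1.1\sqrt2}\,\eta k-1.1\,(0.42+0.052)\ge\frac{\eta k}{4}-0.52
\]
to $\ip{z}{z'}$, where $z=z^\mu$ and $z'$ is its derivative in $\mu$.

\emph{Proof of (i).} The sum of the numbers $k$ over all blocks is binomial with parameters $Jn$ and
$1/2$. By Hoeffding's inequality it is at least $Jn/3$, except with probability
$e^{-Jn/18}\le e^{-d/90}$. On this event, throughout $I$,
\[
\ip{z_{T^c}}{z'_{T^c}}\ge\Big(\frac{10}{12}-0.52\Big)J\ge0.3J,\qquad \N{z'_{T^c}}\le8\sqrt d .
\]
For $i\in T$ and $\mu\le2$ we have $e_i^\mu=(w_i-\mu g_i^\star)/(1+2\alpha\mu)$ with $|g_i^\star|\le3$.
So $|e_i^\mu|\le7$ and $|z_i'|\le4$. Using \eqref{eq:proxy}, we conclude that on $I$
\[
\tfrac12\widetilde R'=\ip{z-\widetilde x}{z'}\ge0.3J-8c_0\eps^2d-36h\ge0.1J,
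\]
provided $c_0$ is small and $C_0$ is large.

\emph{Proof of (ii).} Let $\mu\le1.01$ and let $\zeta$ be the solution on one block. The optimality
condition for $a_+$ gives $\sqrt2-\mu\le(\N{G}+2\alpha\mu)\N{\zeta}\le1.53\N{\zeta}$. Thus
$\N{\zeta}\ge1/4$ and $R(\mu)\ge J/16$. At $\mu=2$ all coordinates outside $T$ vanish, because
$\N{B^\top w}_\infty\le\sqrt2$. Hence $R(2)\le49h$.

Finally, (i) forces $\widetilde\mu_\loc\le\inf I$, and the last claims follow from (ii).
\end{proof}

\begin{remark}[The empirical loss]\label{rem:emp}
The proxy of \cite{DKN} is $\widehat x=A^\dagger\widehat\Pi y$. Here $\widehat\Pi$ is computed from $N$
noisy samples, and in their model it converges almost surely, as $N\to\infty$, to the orthogonal
projection $\Pi$ onto the span of the columns indexed by $T$. Put $\bar x=A^\dagger\Pi y$. For the design
above, $\bar x$ equals $x+\sigma w$ on $T$ and vanishes elsewhere. So $\widehat x$ satisfies
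\eqref{eq:proxy} for all large $N$, and more data do not remove the bad minimum.

For $\widehat x=\bar x$ there is also a matching upper bound. Work in the setting of
Theorem~\ref{thm:upper}, on the event \eqref{eq:event}, and suppose that \ref{A3} holds with $1/6$ in
place of $1/2$. The vectors $A(\bar x-x)$ and $A(z^0-\bar x)$ are orthogonal with sum $Ae^0$, so
$\bar x-x$ and $z^0-\bar x$ have norm at most $\sqrt3\N{e^0}$. Hence $\bar x$ has support $T$, and
\ref{A3} holds for the decomposition $y=A\bar x+(y-A\bar x)$. For this decomposition the analogue of
$\xi_T$ is zero, so \eqref{eq:align} is trivial. The rest of the proof is deterministic and gives
$\widehat R(\widehat\mu_\loc)\lesssim(1+\eps^2d/h)\widehat R(\mu_\opt)$. Since
$\N{\bar x-x}=\N{G_{TT}^{-1}\xi_T}\le18\sqrt{R_\opt}$ by \eqref{eq:M}, the triangle inequality yields
$R(\widehat\mu_\loc)\lesssim(1+\eps^2d/h)R_\opt$.
\end{remark}

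\subsection{Gaussian noise}

For Gaussian noise the dimension disappears from the upper bound.

\begin{theorem}\label{thm:gauss}
There is an absolute constant $\eps_0>0$ with the following property. Assume \ref{A1} with
$\eps\le\eps_0$ and \ref{A2}. Let $\alpha\ge0$ and $w\sim\mathcal N(0,\Id_m)$. Outside an event of
probability $Ce^{-ch}$, condition \ref{A3} implies $R_\loc\le CR_\opt$.
\end{theorem}

Take $\sigma=1$. The proof uses the regular decay of the noise that survives thresholding. Put
\[
D(b)=\N{\CS_b(\xi_{T^c})},\qquad b_k=4\sqrt k,\qquad D_k=D(b_k)\quad(k=0,1,\dots).
\]
The function $D$ is non-increasing. The next lemma is proved in Appendix~\ref{app:tail}.

\begin{lemma}\label{lem:tail}
Assume \ref{A1} and \ref{A2}, and let $w\sim\mathcal N(0,\Id_m)$. There is an integer $k_*\ge0$ such
that, with probability at least $1-Ce^{-ch}$,
\[
D_0\gtrsim\sqrt d,\qquad D_k\lesssim D_{k+1}\le\tfrac27D_k\ \text{ for }k<k_*,\qquad
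D_k\lesssim\sqrt h\ \text{ for }k\ge k_*-1 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Let $\eps\le1/20$, and work on the event of Lemma~\ref{lem:tail} intersected with \eqref{eq:event}. Put
$\rho=\sqrt{R_\opt}$. For $\mu\in\{\mu_\loc,\mu_\opt\}$ write $e=e^\mu$, $g=g^\mu$ and
\[
v=(1+2\alpha\mu)e,\qquad u=(\xi-(G-\Id)e)_{T^c}.
\]
By \eqref{eq:kkt}, $v_{T^c}=\CS_\mu(u)$ and $v_T=\xi_T-\mu g^\star-((G-\Id)e)_T$. Therefore
\begin{equation}\label{eq:comp}
\big|\N{\CS_b(u)}-D(b)\big|\le\eps\N{v}\quad\text{for all }b\ge0,\qquad \N{v_T}\le M(\mu)+\eps\N{v}.
\end{equation}
At $\mu_\opt$, Lemma~\ref{lem:basic} gives $\N{v}\le4\rho$, so $D(\mu_\opt)\le6\rho$. Also
$\sqrt h\lesssim\rho$, by \eqref{eq:event} and \eqref{eq:M}.

From now on let $\mu=\mu_\loc$, $D=D(\mu)$ and $b_k\le\mu<b_{k+1}$. Since
$M(\mu)\le M(\mu_\opt)\le9\rho$, \eqref{eq:comp} gives
\[
\sqrt{R_\loc}\le\N{v}\le18\rho+2D .
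\]
It remains to prove $D\lesssim\rho$. If $k\ge k_*-1$, then $D\le D_k\lesssim\sqrt h\lesssim\rho$. So let
$k+2\le k_*$. If $\mu_\opt<b_1$, then $D\le D_0\lesssim D_1\le D(\mu_\opt)\le6\rho$. So let
$\mu_\opt\ge b_1=4$, in which case $\N{g_T}\le\frac32\N{g^\star}\le4\rho$ by \eqref{eq:M}. We may also
assume $D\ge18\rho$, so that $\N{v}\le3D$.

Put $\tau=b_{k+2}-\mu\in(0,6)$. We have $2\tau|a|\ge a^2-\CS_\tau(a)^2$ for real $a$, and
$D_{k+2}\le\frac27D_{k+1}\le\frac27D$. With \eqref{eq:comp} this gives
\begin{equation}\label{eq:l1}
2\tau\N{v_{T^c}}_1\ge\N{\CS_\mu(u)}^2-\N{\CS_{b_{k+2}}(u)}^2
\ge\big((1-3\eps)^2-(\tfrac27+3\eps)^2\big)D^2\ge\tfrac12D^2 .
\end{equation}
Next let $K=|E\setminus T|$, with $E$ as in Lemma~\ref{lem:stat}. We claim that
\begin{equation}\label{eq:K}
\tau\sqrt K\lesssim D .
\end{equation}
If $k=0$, then $\tau\sqrt K\le6\sqrt d\lesssim D_0\lesssim D_1\le D$. If $k\ge1$, then
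$\mu-b_{k-1}\ge\tau/2$, because the gaps of the grid decrease. Every $j\in E\setminus T$ has
$|u_j|\ge\mu$, so
\[
\tfrac12\tau\sqrt K\le\N{\CS_{b_{k-1}}(u)}\le D_{k-1}+3\eps D .
\]
As $D_{k-1}\lesssim D_{k+1}\le D$, the claim follows.

We now multiply the inequality of Lemma~\ref{lem:stat} by $1+2\alpha\mu$ and bound $\Gamma$ by the
triangle inequality:
\[
\ip{g_T}{v_T}+\N{v_{T^c}}_1+2\alpha\N{e_{T^c}}\N{v_{T^c}}
\le\eps\big(\N{g_T}+\sqrt K+2\alpha\N{e_{T^c}}\big)\N{v}.
\]
Since $\N{v_{T^c}}\ge(1-3\eps)D\ge\eps\N{v}$, the two terms containing $\N{e_{T^c}}$ can be dropped. Thus
$\N{v_{T^c}}_1\le3\eps\sqrt K\,D+24\rho D$. Multiplying by $\tau$ and using \eqref{eq:l1} and
\eqref{eq:K}, we obtain $D^2/4\le C\eps D^2+C\rho D$. For small enough $\eps_0$ this gives
$D\lesssim\rho$.
\end{proof}

The smallness of $\eps$ cannot be replaced by an arbitrary bound on the condition number. The following
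example is proved in Appendix~\ref{app:example}.

\begin{proposition}\label{prop:gauss}
There are absolute constants $\eps_1<1$ and $c_1>0$ with the following property. For $1\le h\le c_1d$
there is $A\in\bbR^{d\times d}$ with $\N{A^\top A-\Id}\le\eps_1$ such that, if $x$ has support
$\{1,\dots,h\}$, $\alpha\N{x}_\infty\le1$, $\alpha\sigma\le c_1$ and $w\sim\mathcal N(0,\Id_d)$, then
with probability at least $1-C/d$
\[
R_\loc\gtrsim\sigma^2d\qquad\text{and}\qquad R_\opt\lesssim\sigma^2h\log d .
\]
\end{proposition}

\section{Consequences for line search}\label{sec:search}

In Theorem~\ref{thm:worst}(ii) the starting point of OptEN is itself a strict local minimizer of $R$. In
Theorem~\ref{thm:lower}, consider any method that starts at $\mu=0$, never increases $\widetilde R$, and
takes steps of length at most $|I|/2$. By induction, its iterates never pass the midpoint of $I$. Its
loss is therefore at least of order $\eps^2d/h$ times the optimum. The ratio $|I|/\sigma$ does not depend
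on $d$ or $h$. A longer step can jump over $I$, and OptEN chooses its steps adaptively, so we do not claim
that every run of it fails.

The difficulty lies in the search direction. Lemma~\ref{lem:two} supplies one that stays reliable. It is
an inner product with the residual, as in the monotone error rule \cite{TH}.

\begin{proposition}\label{prop:bisect}
Assume \ref{A1}--\ref{A3}. If $\mu>0$ and $R(\mu)>\kappa R_\opt$, then $\ip{y-Az^\mu}{Az^\mu-Ax}$ is
non-zero and has the sign of $\mu_\opt-\mu$.
\end{proposition}
\begin{proof}
By \eqref{eq:kkt} the inner product equals $\mu\phi(\mu)$. By \eqref{eq:two},
$2\theta\phi(\mu)\ge\kappa^{-1}R(\mu)-R_\opt>0$.
\end{proof}

Start from an interval containing $\mu_\opt$ and bisect according to this sign. Then either some visited
parameter has loss at most $\kappa R_\opt=(1+O(\eps))R_\opt$, or $\mu_\opt$ remains in every bracket.
This holds whatever the value of $\eps^2d/h$. Like the derivative of $R$, the rule involves $x$. Since the
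proposition is deterministic, it applies equally to $\widehat R$ with the proxy $\bar x$, under the gap
condition of Remark~\ref{rem:emp}. One then replaces $Ax$ by $\Pi y$.

\section{Conclusion and future work}\label{sec:concl}

The single-valley property behind OptEN does not hold, uniformly in the dimension, on any neighborhood of
the orthogonal designs. In the small-noise regime \ref{A3}, descent is guaranteed to be within a constant
factor of the optimum only up to $\eps\asymp\sqrt{h/d}$, both for adversarial noise and, with high
probability, for Bernoulli noise. For Gaussian noise the tolerance is an absolute constant.

We do not know whether the upper bounds survive under the entrywise gap of \cite{DKN}, nor the largest
admissible $\eps_0$ in Theorem~\ref{thm:gauss}. It would also be useful to know which other noise laws,
such as the uniform law, behave like the Gaussian one.

\appendix
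\section{Appendix - Supplementary proofs}

\subsection{Proof of Lemma~\ref{lem:tail}}\label{app:tail}

Put $\bar D_k=(\bbE D_k^2)^{1/2}$. Each $\xi_j$ is centered Gaussian with variance
$\nu\in[\frac12,\frac32]$. If $\varphi_\nu$ is its density, then
$\bbE\,\CS_b(\xi_j)^2=2\int_0^\infty r^2\varphi_\nu(b+r)\,dr$. For $r\ge0$,
\[
e^{-16-8r}\le\frac{\varphi_\nu(b_{k+1}+r)}{\varphi_\nu(b_k+r)}
=\exp\Big(-\frac{8+r(b_{k+1}-b_k)}{\nu}\Big)\le e^{-16/3}.
\]
The probability density on $(0,\infty)$ proportional to $r^2\varphi_\nu(b+r)$ is also proportional to
$r^2\varphi_\nu(r)e^{-br/\nu}$. Its mean thus decreases in $b$ and is at most $2\sqrt{2\nu/\pi}\le2$.
Applying Jensen's inequality for the lower bound and summing over $j\notin T$, we get
\begin{equation}\label{eq:geo}
e^{-16}\bar D_k\le\bar D_{k+1}\le\bar D_k/14 .
\end{equation}
We have $\bar D_0^2\ge(d-h)/2\ge\max\{h/2,d/4\}$. Let $k_*$ be the largest $k$ with $\bar D_k^2\ge h/2$.

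An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$, and deviates from its
mean by more than $r$ with probability at most $2e^{-r^2/(2L^2)}$ \cite[Theorems 3.20 and 5.6]{BLM}. As
$D_k$ is $\sqrt{3/2}$-Lipschitz in $w$, it lies in $[\bar D_k/2,2\bar D_k]$ except with probability
$Ce^{-c\bar D_k^2}$. By \eqref{eq:geo}, these probabilities sum to at most $Ce^{-ch}$ over $k\le k_*$. On
the remaining event, the first two claims follow from the bound on $\bar D_0$ and from \eqref{eq:geo}.
For the third, put $k'=(k_*-1)_+$. For $k\ge k'$ we have
$D_k\le D_{k'}\le2\bar D_{k'}\le2e^{32}\bar D_{k_*+1}\lesssim\sqrt h$. \qed

\subsection{Proof of Proposition~\ref{prop:gauss}}\label{app:example}

We first construct a $3\times3$ block on which the expected squared norm of the Lasso, applied to pure
noise, is not monotone in $\mu$. For $0<\delta<1$ let $B$ have the columns
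\[
(1,0,1/\delta)^\top,\qquad(1,0,-1/\delta)^\top,\qquad(1+\sqrt\delta,\delta,0)^\top .
\]
Let $z$ solve \eqref{eq:en} with $\alpha=0$, matrix $B$ and data $w\sim\mathcal N(0,\Id_3)$. Put
$p=z_1+z_2$, $q=z_1-z_2$ and $r=w-Bz$. Then $\N{z}^2=(p^2+q^2)/2+z_3^2$ and
$|z_1|+|z_2|=\max\{|p|,|q|\}$. Comparing the objective with its value at
$(p,q,z_3)=(w_1,\delta w_3,0)$ gives
\begin{equation}\label{eq:compare}
\tfrac12(r_1^2+r_3^2)+\mu\max\{|p|,|q|\}+(\mu-\delta|w_2|)|z_3|\le\mu\max\{|w_1|,\delta|w_3|\}.
\end{equation}
Fix $w$, with $w_1>0$ by symmetry, and let $\delta\to0$ with $\mu=\delta^{1/4}$ or $\mu=\delta^{3/4}$. By
\eqref{eq:compare}, $z$ stays bounded and every limit point has $q=0$, $p+z_3=w_1$ and
$|p|+|z_3|\le w_1$. So $p,z_3\ge0$ in the limit, and $\limsup\N{z}^2\le w_1^2$.

Let $\mu=\delta^{1/4}$, and suppose that $p$ has a positive limit along a subsequence. Then eventually
$z_1,z_2>0$, and their optimality conditions give $r_1=\mu$. The condition for the third column,
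$(1+\sqrt\delta)r_1+\delta r_2\le\mu$, becomes $\delta^{3/4}\le-\delta r_2=O(\delta)$, which is
impossible. Hence $\N{z}^2\to w_1^2$, and Fatou's lemma gives $\liminf\bbE\N{z}^2\ge1$.

Let $\mu=\delta^{3/4}$. The conditions for the first two columns always give $r_1\le\mu$. So $z_3>0$
implies
\[
\mu=(1+\sqrt\delta)r_1+\delta r_2\le\mu+\delta^{5/4}+\delta w_2,
\]
that is, $w_2\ge-\delta^{1/4}$. Hence $\N{z}^2\to w_1^2/2$ on $\{w_1w_2<0\}$. Where
$\delta|w_2|\le\mu/2$, inequality \eqref{eq:compare} gives $\N{z}_1\le2\N{w}$. The complementary event
has probability at most $2\exp(-\delta^{-1/2}/8)$, and there $\N{z}_1\le\N{w}^2/(2\mu)$, so it
contributes $o(1)$ to the expectation. The reverse Fatou lemma gives $\limsup\bbE\N{z}^2\le3/4$.

Fix a small $\delta$, and divide $B$ and the two parameters by $\N{B}$. This only multiplies the
solutions by $\N{B}$. We obtain a fixed invertible matrix $B$ of norm one, and numbers $0<\mu_a<\mu_b\le1$
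and $c>0$, such that
\[
\bbE\N{z^{\mu_b}}^2-\bbE\N{z^{\mu_a}}^2>c .
\]
For all $\mu$ and $\alpha$ we have $\N{z^\mu}\le2\N{B^{-1}}\N{w}$. By dominated convergence, the
inequality persists for $0\le\alpha\le c_1$ if $c_1$ is small.

Now rescale to $\sigma=1$. Let $A$ be block diagonal, with $\lfloor(d-h)/3\rfloor$ copies of $B$ outside
$T$ and the identity on the remaining coordinates, of which there are at most $h+2$. Then
$\N{A^\top A-\Id}\le\eps_1:=1-\N{B^{-1}}^{-2}<1$. On the identity coordinates,
$|e_i^\mu|\le|w_i|+3\mu$. For small $c_1$, Chebyshev's inequality and a Gaussian tail bound show that,
with probability at least $1-C/d$,
\[
R(\mu_b)>R(\mu_a),\qquad \N{\CS_{\mu_b}(\xi_{T^c})}^2\gtrsim d,\qquad \N{\xi}_\infty\le2\sqrt{\log d}.
\]
The first inequality forces $\mu_\loc<\mu_b$. For $\mu\le\mu_b$, condition \eqref{eq:kkt} gives
$\N{\CS_{\mu_b}(\xi_{T^c})}\le(1+2\alpha\mu)\N{e^\mu}$, so $R_\loc\gtrsim d$. At $\mu=2\sqrt{\log d}$ all
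coordinates outside $T$ vanish and $|e_i^\mu|\le4\mu$ on $T$. Hence $R_\opt\le64h\log d$. \qed

\end{document}
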